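# On the Stationary Points of Deep Affine Coupling Flows: Regularized End-to-End Training Converges in KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Universality theorems show that accurate coupling flows exist. They leave open whether joint gradient training of all blocks finds one. We prove that it does, in Kullback–Leibler divergence. We consider affine coupling flows with random rotations and conditioners of any fixed width, trained on a finite sample with weight decay and a weak logarithmic penalty on ill-conditioning. For every $\varepsilon>0$, once the regularization is weak enough and depth and sample size are large enough, *every* stationary point of the objective below its initial value is within $\varepsilon$ of the true distribution in KL divergence. Gradient descent therefore reaches this accuracy and keeps it. No relation between depth and sample size is needed, and the initial loss may be arbitrarily large. The result covers maximum likelihood as well as reverse KL training on multimodal targets. The proof combines a conservation law along the depth of the network with an optimal transport test of stationarity.

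## 1 Introduction

Normalizing flows are used for density estimation, variational inference and the sampling of physical systems. Affine coupling flows such as RealNVP (Dinh et al., 2017) and Glow (Kingma & Dhariwal, 2018) are a common choice, since both densities and samples are cheap to compute.

Their theory has mostly concerned expressivity. Draxler et al. (2024) took a step towards training: if no additional affine block, under any rotation, can lower the loss, then the latent distribution is exactly normal. They deduce that the improvements of a greedy, block-by-block construction tend to zero. They also name two limitations. The argument does not use joint optimization of the blocks, and it does not control the KL divergence.

Together, these limitations pose the question that matters to a user of the architecture: *when end-to-end training stops making progress, has the flow learned the distribution?* The objective is non-convex, so training might stop anywhere. Even a latent distribution that passes all smooth tests of normality may hide a large loss in fine oscillations.

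We answer the question for deep flows with two regularizers that can be taken arbitrarily weak. Our contributions are:

- We show that additive couplings have spurious stationary points at every depth, even when the known obstruction to their expressivity vanishes (Section 4).
- We show that, with a logarithmic conditioning penalty, a flow has small KL divergence whenever a fresh affine block would receive a small gradient (Section 5.2).
- We show that this gradient is small at all stationary points of bounded objective value, because it is asymptotically conserved along the depth (Section 5.3).
- We conclude that all these stationary points are accurate in KL divergence, and that gradient descent converges globally to any prescribed accuracy (Section 5.4).

## 2 Related Work

**Table 1.** Guarantees for affine coupling flows on non-Gaussian data.

| | Teshima et al. | Koehler et al. | Draxler et al. | Thm. 5.4 |
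|---|---|---|---|---|
| Flow is obtained by | construction | construction | greedy steps | joint training |
| Error measure | weak | Wasserstein | loss improvement | KL |
| Finite training set | no | no | no | yes |

Teshima et al. (2020), Koehler et al. (2021) and Lee et al. (2021) prove approximation theorems for coupling flows in weak or Wasserstein senses. Koehler et al. single out KL divergence as the harder goal and reach it for Gaussians. Marzouk et al. (2023) give statistical rates for ODE flows, assuming the likelihood has been maximized globally. Shah et al. (2022) analyze the training of autoregressive flows built from shallow, very wide networks.

The closest optimization results concern deep residual networks in supervised learning. Lu et al. (2020) study the landscape at infinite width and depth. Barboni et al. (2022, 2024) prove local Polyak–Łojasiewicz inequalities for a finite training set. Their constants degenerate as the data become dense, and convergence requires a small initial loss. Isobe (2023) proves convergence to a critical point under weight decay, without a claim about its quality. Chizat (2025) shows that randomness across depth can replace width. We use this principle, in a form that is uniform over all parameters.

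Our convergence metric is a variant of the kernel Stein discrepancy that drives Stein variational gradient descent (Liu & Wang, 2016). For regular kernels, this discrepancy satisfies no log-Sobolev inequality (Duncan et al., 2019). Rates are known for special kernels (Carrillo et al., 2024) or near the target (Chizat et al., 2026).

Three further ideas come from elsewhere. Energy conservation along geodesics of diffeomorphisms is classical in shape analysis (Miller et al., 2006), and Owhadi (2023) connected it to minimizers of regularized residual networks. Testing with the Brenier map follows McCann (1997) and Cordero-Erausquin (2002); Serre (2018) pairs that map with positive tensors, as we do. Jacobian penalties are used in practice to stabilize flows (Finlay et al., 2020; Behrmann et al., 2021).

## 3 Background

**Normalizing Flows** push a density $p$ on $\mathbb R^D$, $D\ge2$, through a diffeomorphism $f$ towards a density $\pi=e^{-V}$. With $h$ the differential entropy, the loss is

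$$\mathcal L(f)=\mathrm{KL}(f_\sharp p\,\|\,\pi)=\mathbb E_{x\sim p}\big[V(f(x))-\log\det f'(x)\big]-h(p).\tag{1}$$

In maximum likelihood training, $p$ is the data and $\pi=\mathcal N(0,I)$. Then $\mathcal L=\mathrm{KL}(p\|p_\theta)$, where $p_\theta=(f^{-1})_\sharp\pi$ is the model. In variational inference, $p=\mathcal N(0,I)$ and $\pi$ is the target. We treat both cases under the following standing assumptions.

- **(A1)** $p$ has finite Fisher information $\mathcal I=4\int|\nabla\sqrt p|^2$, and $\mathbb E_pe^{C|x|}<\infty$ for all $C$.
- **(A2)** $V\in C^2$ has bounded Hessian, and $z\cdot\nabla V(z)\ge c_0|z|^2-C_0$ for some $c_0>0$ and $C_0$.

Both hold for any compactly supported distribution convolved with Gaussian noise. Neither requires log-concavity.

**Affine Coupling Blocks** split a rotated input $(b,a)=Qx$ into $\lfloor D/2\rfloor$ passive coordinates $b$ and the remaining active coordinates $a$:

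$$\Phi_{\omega,\vartheta}(x)=Q^{T}\big(b,\ e^{s(b)}\odot a+t(b)\big),$$

$$(s,t)(b)=W_{\rm out}\tanh\big((W^0+W_{\rm in})b+c^0+c_{\rm in}\big)+c_{\rm out}.$$

The factor $Q^T$ can be merged with the next rotation. The hidden width is any fixed number, and one unit suffices.

The initialization $\omega=(Q,W^0,c^0)$ consists of a Haar-distributed $Q\in SO(D)$ and independent standard normal weights. The trained parameters are $\vartheta=(W_{\rm in},c_{\rm in},W_{\rm out},c_{\rm out})$. At $\vartheta=0$ the block is the identity, as in Glow. Given independent $\omega_1,\omega_2,\dots$, the flow of depth $n$ is

$$f_\theta=\Phi_{\omega_n,\theta_n}\circ\dots\circ\Phi_{\omega_1,\theta_1}.$$

**The Training Objective** adds two regularizers to (1). Write $z=f(x)$ and $A=f'(x)^{-1}$. Let $g=A^T\nabla_x\log\det f'(x)$ be the gradient of the log-determinant with respect to $z$. Define

$$\Lambda(f)=\mathbb E_p\Big[|z|^4+\|A\|_F^2+\sqrt{1+|g|^2}\Big]\ge1,\qquad J(f)=\mathcal L(f)+\lambda\log\Lambda(f)\ge0 .$$

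A hat indicates that $\mathbb E_p$ is replaced by the average over independent samples $x_1,\dots,x_N\sim p$. The constant $h(p)$ is kept, and does not affect training. We minimize

$$\hat{\mathcal J}(\theta)=\hat{\mathcal L}(f_\theta)+\lambda\log\hat\Lambda(f_\theta)+\frac{\mu n}{2}|\theta|^2.\tag{2}$$

The factor $n$ makes the cost of a deformation that is spread over all blocks independent of the depth.

## 4 Spurious Stationary Points of Additive Coupling Flows

Draxler et al. (2024, Theorem 4.1) bound the loss of volume-preserving flows from below in terms of the decreasing rearrangement of $p$. Training can stall even when this bound is zero.

**Proposition 4.1.** *Let $D=2$ and $\pi=\mathcal N(0,I)$, and restrict the blocks to be additive ($s\equiv0$). There is a density $p\neq\pi$ satisfying (A1), with decreasing rearrangement $\pi$, for which $\theta=0$ is stationary for the population version of (2). This holds for all $n,\lambda,\mu$ and every initialization.*

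The example is a ring, on which every shear has zero gradient by symmetry (Appendix A). We now show that the scale output $s$ removes such points.

## 5 Stationary Points of Affine Coupling Flows

Throughout, $J_*>0$ is an arbitrary bound on the objective.

### 5.1 Problems with Existing Arguments

The fixed-point argument of Draxler et al. appends a fresh block to the flow. A network of fixed depth has no such block. We only know that the gradients of its existing blocks balance the weight decay. Small gradients on average in the interior say little about the output, since the later blocks may distort space by a factor exponential in $\mu^{-1/2}$.

The second problem is oscillation. The densities $\mathcal N(z;0,I)(1+\frac12\sin jz_1)$ pass every fixed smooth test as $j\to\infty$, while their KL divergence stays bounded below. A deep flow could create such oscillations from smooth data.

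Section 5.2 addresses the second problem and Section 5.3 the first.

### 5.2 Convergence Metric

Perturb $f$ to $(\mathrm{id}+\epsilon Z)\circ f$ for a vector field $Z$. To first order, $z$ changes by $Z$, $A$ by $-AZ'$, and $g$ by $\nabla\operatorname{div}Z-Z'^Tg$. The derivative of $J$ is therefore

$$
\begin{aligned}
M_f(Z)={}&\mathbb E\big[\nabla V\cdot Z-\operatorname{div}Z\big]\\
&+\frac{\lambda}{\Lambda}\,\mathbb E\Big[4|z|^2z\cdot Z-2\operatorname{tr}(AZ'A^T)+\frac{g\cdot\nabla\operatorname{div}Z-g^TZ'g}{\sqrt{1+|g|^2}}\Big],
\end{aligned}\tag{3}
$$

where $V$ and $Z$ are evaluated at $z=f(x)$.

**Definition 5.1.** Let $X^i_\omega=\partial_{\vartheta^i}\Phi_{\omega,\vartheta}|_{\vartheta=0}$. For a linear functional $M$ on vector fields, set

$$\Delta(M)=\mathbb E_\omega\sum_iM(X^i_\omega)^2.$$

Thus $\Delta(M_f)$ is the mean squared gradient that a fresh block appended to $f$ would receive. It is an infinitesimal counterpart of the loss improvement of Draxler et al. With the penalty, it controls the KL divergence.

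**Theorem 5.2.** *For every $\varepsilon>0$ there is $\lambda_0\in(0,1/8]$ with the following property. For each $\lambda\in(0,\lambda_0]$ there is $\tau>0$ such that every coupling flow $f$, of any depth, satisfies*

$$J(f)\le J_*+1\quad\text{and}\quad\Delta(M_f)\le\tau\quad\Longrightarrow\quad\mathcal L(f)\le\varepsilon .$$

*For $\pi=\mathcal N(0,I)$ one can take*

$$\lambda_0=D^{-3}\min\Big\{1,\ \frac{\varepsilon}{14(1+\mathcal I^{1/4})}\Big\}^3.\tag{4}$$

We sketch the proof for normal $\pi$; Appendix B gives it in full. An explicit Fourier identity shows that the fields $X^i_\omega$ generate all smooth fields. So a small $\Delta$ means that $J$ is nearly stationary in every smooth direction.

Now move the latent codes along the optimal transport map $T$ towards $\pi$, that is, take $Z=T-z$. The loss decreases at rate at least $\mathcal L$. Since $T$ is monotone, $Z'\succeq-I$, so $A$ grows at relative rate at most one. A *logarithmic* penalty therefore resists with a force of order $\lambda$, however ill-conditioned the flow already is. Stationarity forces $\mathcal L$ to be small. To control the term $\nabla\operatorname{div}Z$, we smooth $T$ at the flow's own length scale $\lambda^{2/3}/\Lambda$.

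### 5.3 Conservation Along the Depth

**Theorem 5.3.** *For all $\lambda\ge0$ and $\mu>0$ there is $\nu>0$ such that the following holds almost surely once $\min(n,N)$ is large enough. Every $\theta$ with*

$$\hat{\mathcal J}(\theta)\le J_*\quad\text{and}\quad|\nabla\hat{\mathcal J}(\theta)|^2\le\nu n\tag{5}$$

*satisfies $J(f_\theta)\le J_*+1$ and $\Delta(M_{f_\theta})\le3\mu J_*$.*

To see why, let $M_k$ be the gradient backpropagated to the output of block $k$. Weight decay bounds the average of $\Delta(M_k)$ over $k$ by about $2\mu J_*$.

At a stationary point, each block is determined by its own gradient. The increment $\Delta(M_k)-\Delta(M_{k-1})$ is then, to leading order, an expression antisymmetric in block $k$ and a fresh block. The two have the same distribution, so the increments cancel over many layers. Hence $\Delta(M_k)$ is nearly constant in $k$, and the bound on its average also holds at the output. The proof is in Appendix C.

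### 5.4 End-to-End Training Converges in KL Divergence

We can now state the main result.

**Theorem 5.4.** *Let $\varepsilon>0$ and $0<\lambda\le\lambda_0$, with $\lambda_0$ from Theorem 5.2. For every sufficiently small $\mu>0$ there is $\nu>0$ such that, almost surely, once $\min(n,N)$ is large enough, every $\theta$ satisfying (5) has*

$$\mathrm{KL}\big((f_\theta)_\sharp p\,\|\,\pi\big)\le\varepsilon .$$

*In particular, this holds at every stationary point of $\hat{\mathcal J}$ with value at most $J_*$.*

*Proof.* Take $\tau$ from Theorem 5.2, let $\mu\le\tau/(3J_*)$, and apply Theorem 5.3. ∎

The bound concerns the exact density of the trained flow and the true distribution. The depth may exceed the sample size by any amount.

**Corollary 5.5.** *In Theorem 5.4, choose $J_*>\mathrm{KL}(p\|\pi)+\log\Lambda(\mathrm{id})$. Run gradient descent $\theta\leftarrow\theta-\frac\eta n\nabla\hat{\mathcal J}(\theta)$ from $\theta=0$. Almost surely, for large $\min(n,N)$ and then sufficiently small $\eta$, at most $2(J_*+1)/(\eta\nu)$ iterates have $\mathcal L(f_\theta)>\varepsilon$. In particular, all sufficiently late iterates have $\mathcal L(f_\theta)\le\varepsilon$.*

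*Proof.* For large $N$ we have $\hat{\mathcal J}(0)\le J_*$. Steps 1 and 3 of Appendix C.2 show that $\{\hat{\mathcal J}\le J_*\}$ is compact and that $\hat{\mathcal J}\ge-1$ on it. Since $\hat{\mathcal J}$ is $C^2$, for small $\eta$ each step lowers it by at least $\frac{\eta}{2n}|\nabla\hat{\mathcal J}|^2$. By Theorem 5.4, this exceeds $\eta\nu/2$ whenever $\mathcal L>\varepsilon$. ∎

For variational inference, Pinsker's inequality now shows that the trained flow gives every mode its correct weight up to $\sqrt{\varepsilon/2}$.

**Limitations.** Only $\lambda_0$ is explicit, and only for normal $\pi$. The thresholds for $\mu$, $\nu$, depth and sample size come from compactness and laws of large numbers, and we claim no polynomial rate. The KL bound uses $\lambda>0$, and we do not know whether the penalty can be dropped. Random rotations are essential to the proof. We also do not decide the conjecture of Draxler et al. about their unregularized greedy scheme.

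## 6 Conclusion

Draxler et al. characterized the normal distribution as the only fixed point of appending affine blocks. We have shown that a stable form of this characterization governs joint training. Weight decay and random rotations carry the stationarity of the trained blocks to the output of the network. A logarithmic conditioning penalty then turns it into a bound on the KL divergence. Useful bounds on the required depth are the main open problem.

## References

- Barboni, R., Peyré, G., Vialard, F.-X. (2022). On global convergence of ResNets: From finite to infinite width using linear parameterization. arXiv:2112.05531.
- Barboni, R., Peyré, G., Vialard, F.-X. (2024). Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887.
- Behrmann, J., Vicol, P., Wang, K.-C., Grosse, R., Jacobsen, J.-H. (2021). Understanding and mitigating exploding inverses in invertible neural networks. AISTATS.
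- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. 44.
- Carrillo, J. A., Skrzeczkowski, J., Warnett, J. (2024). The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295.
- Chizat, L. (2025). The hidden width of deep ResNets. arXiv:2509.10167.
- Chizat, L., Colombo, M., Colombo, R., Fernández-Real, X. (2026). Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.
- Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. Arch. Ration. Mech. Anal. 161.
- Dinh, L., Sohl-Dickstein, J., Bengio, S. (2017). Density estimation using Real NVP. ICLR.
- Draxler, F., Wahl, S., Schnörr, C., Köthe, U. (2024). On the universality of volume-preserving and coupling-based normalizing flows. ICML; arXiv:2402.06578.
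- Duncan, A., Nüsken, N., Szpruch, L. (2019). On the geometry of Stein variational gradient descent. arXiv:1912.00894.
- Eaton, M. L. (1986). A characterization of spherical distributions. J. Multivariate Anal. 20.
- Finlay, C., Jacobsen, J.-H., Nurbekyan, L., Oberman, A. (2020). How to train your neural ODE. ICML.
- Isobe, N. (2023). A convergence result of a continuous model of deep learning via a Łojasiewicz–Simon inequality. arXiv:2311.15365.
- Kingma, D. P., Dhariwal, P. (2018). Glow: Generative flow with invertible 1×1 convolutions. NeurIPS.
- Koehler, F., Mehta, V., Risteski, A. (2021). Representational aspects of depth and conditioning in normalizing flows. ICML.
- Lee, H., Pabbaraju, C., Sevekari, A., Risteski, A. (2021). Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951.
- Liu, Q., Wang, D. (2016). Stein variational gradient descent. NeurIPS.
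- Lu, Y., Ma, C., Lu, Y., Lu, J., Ying, L. (2020). A mean-field analysis of deep ResNet and beyond. ICML.
- Marzouk, Y., Ren, Z., Wang, S., Zech, J. (2023). Distribution learning via neural differential equations: A nonparametric statistical perspective. arXiv:2309.01043.
- McCann, R. J. (1997). A convexity principle for interacting gases. Adv. Math. 128.
- Miller, M. I., Trouvé, A., Younes, L. (2006). Geodesic shooting for computational anatomy. J. Math. Imaging Vision 24.
- Owhadi, H. (2023). Do ideas have shape? Physica D 444.
- Serre, D. (2018). Divergence-free positive symmetric tensors and fluid dynamics. Ann. Inst. H. Poincaré C 35.
- Shah, K., Deshpande, A., Goyal, N. (2022). Learning and generalization in overparameterized normalizing flows. AISTATS.
- Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS.

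## A Proof of Proposition 4.1

Let $\psi(t)=|2t-1|$ on $[0,1]$ and $\psi(t)=t$ for $t\ge1$. Put $p(x)=(2\pi)^{-1}e^{-\psi(|x|^2)/2}$. Since $\psi$ preserves Lebesgue measure on $[0,\infty)$, this is a density whose decreasing rearrangement is standard normal. It satisfies (A1) because $\psi$ is Lipschitz and the tails are Gaussian.

The partial derivatives of the objective at $\theta=0$ are $M_{\rm id}(X^i_{\omega_k})$. For additive blocks, each such field has the form $X(z)=u\,t(v\cdot z)$ with $u\perp v$, so $\operatorname{div}X=0$. As $A=I$ and $g=0$, formula (3) reduces to

$$\mathbb E\big[(1+4\lambda|z|^2/\Lambda)(u\cdot z)\,t(v\cdot z)\big].$$

This vanishes by reflection in $u^\perp$. ∎

## B Proofs on the Convergence Metric

We use two norms on vector fields:

$$\|Z\|_{C^2_b}=\max_{j\le2}\sup_z|\nabla^jZ(z)|,\qquad\|Z\|_{\mathcal X}=\max_{j\le2}\sup_ze^{-|z|}|\nabla^jZ(z)|.$$

Let $\mathcal X$ be the completion of $C_c^\infty$ in the second norm. It is separable and contains all smooth fields whose derivatives grow polynomially.

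For a fixed flow $f$, the maps $f^{\pm1}$ grow linearly, their derivatives grow polynomially, and $\log\det f'$ is bounded. By (A1), $J(f)$ and $h(f_\sharp p)$ are finite and $M_f\in\mathcal X^*$. By (A2), $V$ grows quadratically.

### B.1 Affine Blocks Generate All Vector Fields

Let $\mathcal H\subset\mathcal X$ consist of the fields $\mathbb E_\omega\sum_i\alpha_i(\omega)X^i_\omega$ with $\alpha$ bounded and measurable. The following lemma is a dual form of the conditional-moment characterization that Draxler et al. build on Eaton (1986).

**Lemma B.1.** *Every $Z\in C_c^\infty$ is a $C_b^2$-limit of elements of $\mathcal H$.*

*Proof.* Consider one hidden unit, with initial weights $w$ and bias $c$, and one active coordinate. The two output weights that connect them give the fields

$$u\tanh(r\,v\cdot z+c),\qquad u\,(u\cdot z)\tanh(r\,v\cdot z+c).$$

Here $u$ is the corresponding row of $Q$, $r=|w|$, and $v=Q^T(w,0)/r$. The pair $(r,c)$ has a positive continuous density on $(0,\infty)\times\mathbb R$ and is independent of $(u,v)$. The vector $v$ is uniform on the sphere, and

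$$\mathbb E[uu^T\mid v]=\Pi_v/(D-1),\tag{6}$$

where $\Pi_v$ is the projection onto $v^\perp$.

Let $S^0_{u,v},S^1_{u,v}$ be Schwartz functions on $\mathbb R$ that depend continuously on $(u,v)$. Define

$$Z_S(z)=\mathbb E_{u,v}\Big[u\big\{S^0_{u,v}(v\cdot z)+(u\cdot z)\,S^1_{u,v}(v\cdot z)\big\}\Big].$$

*Step 1: each $Z_S$ is a limit of elements of $\mathcal H$.* A coordinate of $v$ has bounded density on $[-\frac12,\frac12]$. Hence $\mathbb E(1+(v\cdot z)^2)^{-1}\le C/(1+|z|)$, which absorbs the factor $u\cdot z$ and gives

$$\|Z_S\|_{C_b^2}\le C\sup_{u,v,y}\ \max_{l\le1,\,j\le2}\ (1+y^2)\,|\partial_y^jS^l_{u,v}(y)|.\tag{7}$$

The function $\psi(y)=\tanh(y+1)-\tanh y$ is Schwartz and has nonzero integral. Let $\mathcal S_0$ consist of the functions $\int\alpha(r,c)\psi(ry+c)\,dr\,dc$ with $\alpha\in C_c((0,\infty)\times\mathbb R)$.

Suppose a tempered distribution annihilates $\mathcal S_0$. It then annihilates all translates of $\psi(r\,\cdot)$, so its Fourier transform vanishes wherever $\hat\psi(-\,\cdot/r)\ne0$. Letting $r\to\infty$ shows that it is zero. By Hahn–Banach, $\mathcal S_0$ is dense in Schwartz space.

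Using a partition of unity in $(u,v)$, approximate each $S^l_{u,v}$ in the norm on the right of (7) by a finite sum $\sum_m\chi_m(u,v)S_m$ with $S_m\in\mathcal S_0$. Each $S_m$ equals $\mathbb E_{r,c}[\tilde\alpha(r,c)\tanh(ry+c)]$ for a bounded $\tilde\alpha$. So the approximating field lies in $\mathcal H$.

*Step 2: the fields $Z_S$ approximate $Z$.* Write $Z(z)=\int\hat Z(\xi)e^{\mathrm i\xi\cdot z}d\xi$. A radial cutoff changes $Z$ arbitrarily little in $C_b^2$, so we may assume $\hat Z\in C_c^\infty(\mathbb R^D\setminus\{0\})$.

Put $\beta(\xi)=\mathrm i\,\xi\cdot\hat Z(\xi)/(D-1)$. Since $\operatorname{div}_\xi\Pi_\xi=-(D-1)\xi/|\xi|^2$, integration by parts gives

$$\int\beta\,\Pi_\xi z\,e^{\mathrm i\xi\cdot z}d\xi=\int\big(\mathrm i\,\Pi_\xi\nabla\beta+(I-\Pi_\xi)\hat Z\big)e^{\mathrm i\xi\cdot z}d\xi .$$

Therefore

$$Z(z)=\int\Pi_\xi\big(\hat Z-\mathrm i\nabla\beta+\beta z\big)e^{\mathrm i\xi\cdot z}d\xi .$$

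Use polar coordinates and (6), and let $c_D$ be $D-1$ times the area of the unit sphere. Then $Z=Z_S$ with

$$S^0_{u,v}(y)=c_D\operatorname{Re}\int_0^\infty u\cdot(\hat Z-\mathrm i\nabla\beta)(rv)\,e^{\mathrm iry}r^{D-1}dr,$$

$$S^1_{u,v}(y)=c_D\operatorname{Re}\int_0^\infty\beta(rv)\,e^{\mathrm iry}r^{D-1}dr.$$

These are Schwartz functions that depend continuously on $(u,v)$. ∎

### B.2 Admissible Test Fields

Call a sequence of flows $f_j$, with penalty weights $\lambda_j\in(0,1]$, *critical* if $J(f_j)\le J_*+1$ and $\Delta(M_{f_j})\to0$. We write $M_j,\Lambda_j,\mathcal L_j$ for the associated quantities and put $\rho_j=(f_j)_\sharp p$.

The Donsker–Varadhan inequality $c\,\mathbb E|z|^2\le\mathcal L_j+\log\mathbb E_\pi e^{c|z|^2}$ shows that the $\rho_j$ have bounded second moments. If $\lambda_j=\lambda$ is fixed, then also

$$\Lambda_j\le e^{(J_*+1)/\lambda}.\tag{8}$$

**Lemma B.2.** *Along a critical sequence, $M_j(Z_j)\to0$ for all smooth fields $Z_j$ that are supported in a common ball and bounded in $C^3$.*

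*Proof.* The second expectation in (3) is at most $C\Lambda\|Z\|_{C_b^2}$ in absolute value. With the second moment bound, this gives $|M_j(Z)|\le C\|Z\|_{C_b^2}$ uniformly in $j$.

For $Z\in\mathcal H$, Cauchy–Schwarz gives $|M_j(Z)|\le C_Z\Delta(M_j)^{1/2}\to0$. By Lemma B.1, $M_j(Z)\to0$ for each $Z\in C_c^\infty$. Finally, $\{Z_j\}$ is totally bounded in $C_b^2$ by Arzelà–Ascoli. ∎

**Lemma B.3.** *Consider a critical sequence with fixed $\lambda$. Let $U_j$ be gradients of smooth convex functions, with $U_j$ and its first three derivatives bounded uniformly in $j$ and $z$. Then $\liminf_j R_j\ge0$, where*

$$R_j=\mathbb E\big[\nabla V\cdot(U_j-z)+D-\operatorname{div}U_j\big]+\lambda\Big(2+\mathbb E|U_j|^4+\frac{\mathbb E|\nabla\operatorname{div}U_j|}{\Lambda_j}\Big).$$

*Proof.* Let $\chi$ be smooth, radial and radially nonincreasing, equal to one on the unit ball and zero outside the ball of radius two. For $r\ge1$, put $\chi_r=\chi(\cdot/r)$ and $Z=\chi_r(U_j-z)$. Then

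$$Z'=\chi_r(U_j'-I)+U_j\nabla\chi_r^T-z\nabla\chi_r^T.$$

Both $U_j'$ and $-z\nabla\chi_r^T$ are positive semidefinite. With $C$ independent of $j$ and $r$, we obtain

$$y^TZ'y\ge-(1+C/r)|y|^2\quad\text{for all }y,\qquad|\nabla\operatorname{div}Z|\le|\nabla\operatorname{div}U_j|+C/r.$$

Convexity of $|z|^4$ gives $4|z|^2z\cdot Z\le\chi_r(|U_j|^4-|z|^4)\le|U_j|^4$. So the second expectation in (3) is at most

$$\mathbb E|U_j|^4+(2+C/r)\Lambda_j+\mathbb E|\nabla\operatorname{div}U_j|.$$

Removing the cutoff changes the first expectation in (3) by at most $C\,\mathbb E[|z|^2\mathbf 1_{|z|>r}]\le C\Lambda_j/r^2$. By (8), $M_j(Z)\le R_j+C/r$. Let $j\to\infty$ using Lemma B.2, and then let $r\to\infty$. ∎

### B.3 Entropy Under Smoothing

Let $\zeta$ have density $\varphi\propto\exp(-\sqrt{1+|\zeta|^2})$. Then $|\nabla\varphi|\le\varphi$, and all derivatives of $\varphi$ are integrable. Comparison with $e^{-|\zeta|}$ gives $s_D^2:=\mathbb E|\zeta|^2\le eD(D+1)$, so $s_D\le2.02D$.

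**Lemma B.4.** *Let $z\sim\rho=f_\sharp p$ be independent of $\zeta$, and let $\rho^\sigma$ be the density of $z+\sigma\zeta$. Then*

$$0\le h(\rho^\sigma)-h(\rho)\le2s_D\sqrt{\sigma(1+\sqrt{\mathcal I})\Lambda(f)}.$$

*Proof.* Adding independent noise increases entropy, which is the lower bound.

By change of variables, $\nabla\log\rho(z)=A^T\nabla\log p(x)-g$. Hence $\|\nabla\rho\|_{L^1}\le(1+\sqrt{\mathcal I})\Lambda$. Also $|\nabla\log\rho^\sigma|\le1/\sigma$, so

$$\int\rho^\sigma|\nabla\log\rho^\sigma|^2\le\sigma^{-1}\|\nabla\rho^\sigma\|_{L^1}\le\sigma^{-1}\|\nabla\rho\|_{L^1}.$$

Gibbs' inequality gives, for all $\sigma,\sigma'>0$,

$$h(\rho^{\sigma'})-h(\rho^\sigma)\le\mathbb E\big[\log\rho^\sigma(z+\sigma\zeta)-\log\rho^\sigma(z+\sigma'\zeta)\big].$$

So $\sigma\mapsto h(\rho^\sigma)$ is locally Lipschitz. By dominated convergence and Cauchy–Schwarz, its derivative is at most $s_D(\|\nabla\rho\|_{L^1}/\sigma)^{1/2}$.

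Finally, $\limsup_{\sigma\to0}h(\rho^\sigma)\le h(\rho)$, because $\mathrm{KL}(\cdot\,\|\,\mathcal N(0,I))$ is weakly lower semicontinuous and second moments converge. Integrating the derivative bound proves the claim. ∎

### B.4 Proof of Theorem 5.2

We use the following result of Brenier (1991) and McCann (1997). For densities $\rho_0,\rho_1$ with finite second moments, the $W_2$-optimal map $T$ from $\rho_0$ to $\rho_1$ is the gradient of a convex function. Its almost-everywhere derivative $T'$, which is the absolutely continuous part of its distributional derivative, satisfies $\rho_0=\rho_1(T)\det T'$ at $\rho_0$-almost every point.

Choose $K\ge0$ with $\nabla^2V\succeq-KI$. It suffices to show that, for $\lambda\le\lambda_0$, every critical sequence with fixed $\lambda$ has $\limsup\mathcal L_j<\varepsilon$. The existence of $\tau$ then follows by contradiction.

*Step 1: the transport test.* Fix $\lambda\le1/8$ and put $\delta=\lambda^{1/3}$ and $\sigma_j=\delta^2/\Lambda_j$. Let $\pi_r$ be $\pi$ conditioned on the ball of radius $r$, and let $T_j$ be the optimal map from $\rho_j^{\sigma_j}$ to $\pi_r$. The source density is positive everywhere, so $|T_j|\le r$ almost everywhere. Define

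$$y=z+\sigma_j\zeta,\qquad U_j(z)=\mathbb E_\zeta\,T_j(z+\sigma_j\zeta).$$

By (8), $\sigma_j$ is bounded below. Thus $U_j$ satisfies the hypotheses of Lemma B.3.

The function $\operatorname{div}U_j$ is the convolution of the nonnegative measure $\operatorname{div}T_j$ with the density of $\sigma_j\zeta$. This has two consequences. First, $|\nabla\varphi|\le\varphi$ gives

$$\frac{\lambda}{\Lambda_j}|\nabla\operatorname{div}U_j|\le\frac{\lambda}{\Lambda_j\sigma_j}\operatorname{div}U_j=\delta\operatorname{div}U_j .$$

Second, dropping the singular part of the measure and using $t\ge1+\log t$ on the eigenvalues of $T_j'$ gives

$$\mathbb E\operatorname{div}U_j(z)\ge\mathbb E\operatorname{tr}T_j'(y)\ge D+\mathbb E\log\det T_j'(y)=D+h(\pi_r)-h(\rho_j^{\sigma_j}).$$

We also have $\mathbb E|U_j|^4\le\mathbb E_{\pi_r}|z|^4$ by Jensen's inequality, and

$$\mathbb E\big[\nabla V(z)\cdot(U_j-z)\big]\le\mathbb E_{\pi_r}V-\mathbb E_{\rho_j}V+\tfrac K2\,\mathbb E|T_j(y)-z|^2.$$

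Insert these bounds into $R_j$ and use $\mathcal L_j=\mathbb E_{\rho_j}V-h(\rho_j)$:

$$
\begin{aligned}
R_j\le{}&(1-\delta)\big[\mathrm{KL}(\pi_r\|\pi)-\mathcal L_j+h(\rho_j^{\sigma_j})-h(\rho_j)\big]+\delta\big(D+\mathbb E_{\pi_r}V-\inf V\big)\\
&+\lambda\big(2+\mathbb E_{\pi_r}|z|^4\big)+\tfrac K2\,\mathbb E|T_j(y)-z|^2 .
\end{aligned}
$$

By the triangle inequality,

$$\big(\mathbb E|T_j(y)-z|^2\big)^{1/2}\le W_2(\rho_j,\pi)+W_2(\pi,\pi_r)+2s_D\delta^2.$$

Apply Lemmas B.3 and B.4, and then let $r\to\infty$. This yields

$$
\begin{aligned}
\limsup_j\big[(1-\delta)\mathcal L_j-K\,W_2(\rho_j,\pi)^2\big]\le{}&2s_D\delta\sqrt{1+\sqrt{\mathcal I}}+\delta\big(D+\mathbb E_\pi V-\inf V\big)\\
&+\delta^3\big(2+\mathbb E_\pi|z|^4\big)+4Ks_D^2\delta^4 .
\end{aligned}\tag{9}
$$

*Step 2: normal $\pi$.* Here $K=0$, $\mathbb E_\pi V-\inf V=D/2$, and $2+\mathbb E_\pi|z|^4=D^2+2D+2\le2.5D^2$. For $\delta\le1/D$, the right side of (9) is at most

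$$D\delta\big(4.04(1+\mathcal I^{1/4})+1.5+1.25\big)\le6.8\,D\delta\,(1+\mathcal I^{1/4}).$$

Since $1-\delta\ge\frac12$, the choice (4) gives $\limsup\mathcal L_j<\varepsilon$.

*Step 3: general $\pi$.* Let $w(\lambda)$ be the supremum of $\limsup_jW_2(\rho_j,\pi)$ over critical sequences with fixed $\lambda$, or zero if there are none. By (9), it suffices to prove that $w(\lambda)\to0$ as $\lambda\to0$.

Lemma B.3 with $U_j=0$ gives $\limsup_j\mathbb E[z\cdot\nabla V]\le D+2\lambda$. If $w(\lambda)\not\to0$, a diagonal selection therefore produces a critical sequence with

$$\lambda_j\to0,\qquad\mathbb E_{\rho_j}[z\cdot\nabla V]\le D+3\lambda_j,\qquad\inf_jW_2(\rho_j,\pi)>0.$$

For $Z\in C_c^\infty$, the penalty term in (3) is $O(\lambda_j)$. Lemma B.2 thus gives $\mathbb E_{\rho_j}[\nabla V\cdot Z-\operatorname{div}Z]\to0$. The sequence $\rho_j$ is tight, and each weak limit $\rho$ solves $\nabla(e^V\rho)=0$ in distributions. So $\rho_j\to\pi$ weakly.

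The function $F(z)=z\cdot\nabla V(z)+C_0\ge c_0|z|^2$ is continuous and nonnegative, and $\limsup\mathbb E_{\rho_j}F\le D+C_0=\mathbb E_\pi F$. Hence $F$, and with it $|z|^2$, is uniformly integrable under $\rho_j$. This gives $W_2(\rho_j,\pi)\to0$, a contradiction. ∎

## C Proofs on Conservation Along the Depth

### C.1 Averaging Over Layers

The backpropagated gradients depend on all of $\omega_1,\dots,\omega_n$. We therefore need a law of large numbers that is uniform over slowly varying sequences.

**Lemma C.1.** *Let $\mathcal B$ be a compact metric space. Let $\Gamma(\cdot,\omega)$ be a random element of $C(\mathcal B)$ with $\mathbb E\|\Gamma\|_\infty<\infty$. Let $\varpi$ be nondecreasing with $\varpi(0+)=0$. Almost surely,*

$$\max_{0\le l<n}\Big|\frac1n\sum_{k=l+1}^n\big(\Gamma(M_k,\omega_k)-\mathbb E_\omega\Gamma(M_k,\omega)\big)\Big|\to0,$$

*uniformly over all $M_0,\dots,M_n\in\mathcal B$ with $\operatorname{dist}(M_k,M_l)\le\varpi(|k-l|/n)$.*

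*Proof.* We may assume that $\Gamma$ has mean zero. The strong law in the separable Banach space $C(\mathcal B)$ shows that $S_m=\sum_{k\le m}\Gamma(\cdot,\omega_k)$ satisfies $\max_{m\le n}\|S_m\|_\infty/n\to0$.

Split $\{1,\dots,n\}$ into $L$ intervals of diameter at most $n/L$, and freeze $M_k$ on each. The frozen average is at most $2L\max_m\|S_m\|_\infty/n\to0$.

The freezing error is at most $\frac1n\sum_k\operatorname{osc}_L(\omega_k)$, where $\operatorname{osc}_L(\omega)$ is the modulus of continuity of $\Gamma(\cdot,\omega)$ at distance $\varpi(1/L)$. This converges to $\mathbb E\operatorname{osc}_L$, which tends to zero as $L\to\infty$ by dominated convergence. ∎

### C.2 Proof of Theorem 5.3

Put $\kappa=2+\|W^0\|$, which has moments of all orders. Since $\tanh$ and its derivatives are bounded, the definition of a block gives:

- **(B1)** For $|\vartheta|\le1$ and $0\le j\le3$, $\ |\nabla^j(\Phi^{\pm1}_{\omega,\vartheta}-\mathrm{id})(x)|\le C\kappa^j|\vartheta|(1+|x|)$.
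- **(B2)** For $|\vartheta|\le1$, each mixed derivative of $\Phi^{\pm1}_{\omega,\vartheta}(x)$ in $(x,\vartheta)$ is bounded by a polynomial in $\kappa$ and $|x|$.
- **(B3)** For all $\vartheta$, $\ |\log\det\Phi'_{\omega,\vartheta}|\le C|\vartheta|$.

Below, $C$ and $q$ are deterministic constants that may change from line to line. They may depend on $\lambda,\mu,J_*$, but not on $n,N,\theta$ or $\nu\le1$. All statements hold almost surely for large $\min(n,N)$. All $o(1)$ terms are uniform over $\{\hat{\mathcal J}\le J_*\}$. We abbreviate $\Phi_k=\Phi_{\omega_k,\theta_k}$ and $X_k^i=X^i_{\omega_k}$.

*Step 1: the parameters are bounded.* Let $B=\sqrt n\,|\theta|$, so that $\sum_k|\theta_k|\le B$. By (B3),

$$J_*\ge\hat{\mathcal J}(\theta)\ge\inf V-h(p)-CB+\mu B^2/2.$$

Hence $B\le C$. By the strong law, $\frac1n\sum_k\kappa_k^{4q}\le C$. Two applications of Cauchy–Schwarz now give

$$\max_k|\theta_k|\le\frac C{\sqrt n},\qquad\sum_{i=l+1}^k\kappa_i^q|\theta_i|\le C\Big(\frac{k-l}n\Big)^{1/4}.\tag{10}$$

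*Step 2: partial compositions are regular.* Let $P$ be a composition of consecutive blocks, or the inverse of one. We claim that

$$1+|P(x)|\le C(1+|x|),\qquad|\nabla^jP(x)|\le Ce^{C|x|}\quad(1\le j\le3).\tag{11}$$

By (B1), block $k$ multiplies $1+|P(x)|$ by at most $1+C|\theta_k|$. This gives the first bound.

For the second, consider $\max(1,|\nabla P|,|\nabla^2P|^{1/2},|\nabla^3P|^{1/3})$ at $x$, using operator norms. By the chain rule, (B1) and the first bound, composing with $\Phi_k^{\pm1}$ multiplies this quantity by at most $1+C\kappa_k^3|\theta_k|(1+|x|)$. Now apply (10).

*Step 3: empirical and population quantities agree.* Empirical means converge to their expectations uniformly over

$$\mathcal G=\{u\in C^1:\ |u(x)|+|\nabla u(x)|\le e^{C|x|}\}.$$

Indeed, this class is totally bounded on each ball by Arzelà–Ascoli, and its envelope is integrable by (A1).

By (11), the integrands of $\mathcal L$ and $\Lambda$ lie in $C\mathcal G$. The two integrands in (3) with $Z=X^i_\omega$ lie in $C\kappa^q\mathcal G$. Since $\Lambda,\hat\Lambda\ge1$, it follows that

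$$\hat J(f_\theta)=J(f_\theta)+o(1),\qquad\Delta(\hat M_{f_\theta})=\Delta(M_{f_\theta})+o(1).\tag{12}$$

Using $J\ge0$, we conclude that

$$\hat{\mathcal J}(\theta)\ge-o(1),\qquad J(f_\theta)\le J_*+o(1),\qquad\mu B^2\le2J_*+o(1).\tag{13}$$

*Step 4: backpropagation.* For a diffeomorphism $G$, write $G_*Z=(G'Z)\circ G^{-1}$. Let $G_k=\Phi_n\circ\dots\circ\Phi_{k+1}$ and define

$$M_k(Z)=\hat M_{f_\theta}\big((G_k)_*Z\big).$$

Then $M_n=\hat M_{f_\theta}$ and $M_{k-1}(Z)=M_k((\Phi_k)_*Z)$.

By (11), the integrand that defines $M_k(Z)$ is at most $Ce^{C|x|}\|Z\|_{\mathcal X}$. So all $M_k$ lie in a fixed closed ball $\mathcal B\subset\mathcal X^*$. This ball is compact in the weak-$*$ topology. We metrize it by

$$\operatorname{dist}(M,M')=\sum_m2^{-m}\min\big(1,|M(Z_m)-M'(Z_m)|\big),$$

where the fields $Z_m\in C_c^\infty$ are dense in $\mathcal X$.

By (B2), $\|(\Phi_k)_*Z_m-Z_m\|_{\mathcal X}\le C_m\kappa_k^q|\theta_k|$, with $q$ independent of $m$. Together with (10), this shows that $(M_k)$ satisfies the hypothesis of Lemma C.1 with a deterministic $\varpi$.

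*Step 5: stationarity.* By the chain rule,

$$\partial_{\theta_k^i}\hat{\mathcal J}=M_k(Y_k^i)+\mu n\theta_k^i,\qquad Y_k^i=(\partial_{\vartheta^i}\Phi_k)\circ\Phi_k^{-1}.$$

By (B2), $\|Y_k^i-X_k^i\|_{\mathcal X}\le C\kappa_k^q|\theta_k|$. Put $\gamma_k^i=M_k(X_k^i)$, and write $\|v\|_n^2=\frac1n\sum_k|v_k|^2$. Then (5) and (10) give

$$\mu n\theta_k=-\gamma_k+r_k,\qquad\|r\|_n\le\sqrt\nu+o(1).\tag{14}$$

In particular, $\|\gamma\|_n\le\mu B+\sqrt\nu+o(1)$. Lemma C.1, applied to $\sum_iM(X_\omega^i)^2$, and (13) yield

$$\frac1n\sum_{k=1}^n\Delta(M_k)=\|\gamma\|_n^2+o(1)\le2\mu J_*+C\sqrt\nu+o(1).\tag{15}$$

*Step 6: conservation.* Write $[X,Z]=X'Z-Z'X$. Let $\tilde\omega$ be a fresh initialization, with constant $\tilde\kappa$. Taylor's theorem in $\vartheta$ and (B2) give

$$\Big\|(\Phi_k)_*X^j_{\tilde\omega}-X^j_{\tilde\omega}-\sum_i\theta_k^i\,[X_k^i,X^j_{\tilde\omega}]\Big\|_{\mathcal X}\le C\kappa_k^q\tilde\kappa^q|\theta_k|^2.$$

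Use this to expand $M_{k-1}(X^j_{\tilde\omega})^2$. Sum over $j$, average over $\tilde\omega$, and substitute (14). The result is

$$\Delta(M_k)-\Delta(M_{k-1})=\frac2{\mu n}\Gamma(M_k,\omega_k)+O\Big(\frac{\kappa_k^q|r_k|}n+\kappa_k^q|\theta_k|^2\Big),\tag{16}$$

where

$$\Gamma(M,\omega)=\mathbb E_{\tilde\omega}\sum_{i,j}M(X_\omega^i)\,M(X_{\tilde\omega}^j)\,M\big([X_\omega^i,X_{\tilde\omega}^j]\big).$$

The function $\Gamma(\cdot,\omega)$ is bounded on $\mathcal B$ by $C\kappa^q$, and it is continuous by dominated convergence. Exchanging $(\omega,i)$ with $(\tilde\omega,j)$ reverses the sign of the bracket and leaves the other two factors' product unchanged. Therefore

$$\mathbb E_\omega\Gamma(M,\omega)=0\quad\text{for every }M\in\mathcal B.$$

Sum (16) over $k=l+1,\dots,n$. By Lemma C.1, the main terms contribute $o(1)$, uniformly in $l$. The first error terms sum to at most $C\|r\|_n$ by Cauchy–Schwarz. The second sum to at most $C/\sqrt n$ by (10). Thus

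$$\max_l|\Delta(M_n)-\Delta(M_l)|\le C\sqrt\nu+o(1).$$

Combining this with (15) and (12) gives

$$\Delta(M_{f_\theta})\le2\mu J_*+C\sqrt\nu+o(1).$$

Choose $\nu$ so that $C\sqrt\nu\le\mu J_*/2$. Then $\Delta(M_{f_\theta})\le3\mu J_*$ for large $\min(n,N)$, and (13) gives $J(f_\theta)\le J_*+1$. ∎
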